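\documentclass{article}
\usepackage[margin=20mm]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Ds}{\mathcal D^{\rm seq}}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\En}{\mathcal E}
\newcommand{\BR}{{\rm BR}}
\newcommand{\EBR}{{\rm EBR}}
\newcommand{\BSR}{{\rm BSR}}
\newcommand{\NS}{{\rm NS}}
\newcommand{\reg}{{\rm reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rollout Kriging Believer for Parallelizing Any Sequential Bayesian Design\\ with Sharp Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy is lost when a sequential experiment on a Gaussian process (GP) must be carried out in $R$ parallel batches.
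Analyses of parallel Bayesian optimization compare regret upper bounds of particular methods, and the classical theory of adaptivity covers linear estimation targets.
We answer the question for every GP, every sequential algorithm, and every square-integrable target.
Our method is a rollout variant of the randomized kriging believer, which uses the sequential algorithm as a black box and does not know the target.
Its excess Bayes risk is at most the Wiener chaos weight of the target above degree $R$, plus a term that vanishes as the number $M$ of rollouts per batch grows.
A matching lower bound holds for all $R$-batch algorithms.
Hence, for polynomial targets, the worst-case number of batches needed is exactly the degree.
We also bound the excess risk by the Dirichlet energy of the target times $1/(R+1)+O(1/\sqrt{MR})$, where the coefficient $1/(R+1)$ is optimal.
The constants do not depend on the sequential budget, the kernel, the dimension, or the noise.
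Applications include the maximum, the maximizer, Pareto fronts, constrained optima, and simple regret.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO), like other forms of sequential Bayesian design, chooses each expensive evaluation after seeing all the earlier results.
A run with $T$ evaluations therefore takes $T$ units of time, even when many workers are available.
Parallel BO (PBO) removes this waiting by choosing inputs in batches.
The kriging believer (KB) of \citet{KB} does so by passing made-up outcomes, or fantasies, to a sequential method.
\citet{RKB} proposed the randomized KB (RKB), which draws the fantasies from the posterior, so that fantasized and real data have the same distribution.
They proved a simple regret bound that does not depend on the number of workers.
They also suggested extensions to multi-fidelity, multi-objective, and constrained problems.

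Results of this kind show that a parallel method inherits a known \emph{upper bound} of its sequential counterpart.
They apply to acquisition functions with a particular proof structure, and they are stated through the maximum information gain, which can be vacuous in high dimension.
A user who has a good sequential method needs to know whether its \emph{actual performance} can be obtained in a few batches, and how many.
For estimating a linear functional of a GP, one batch is enough \citep{WW}.
The quantities of interest in BO, however, are nonlinear.

We show that the number of batches is governed by the degree of nonlinearity of the target, and that posterior fantasies attain the optimal trade-off.
The results are the following.
\begin{enumerate}
\item We introduce the rollout KB (RoKB), which turns any sequential algorithm with $T$ evaluations into $R$ batches of fewer than $2MT$ evaluations.
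For all targets simultaneously, its excess Bayes risk is bounded by the noise sensitivity of the target at a scale that depends only on $R$ and $M$ (Theorem~\ref{thm1}).
\item We determine the worst-case price of using $R$ batches when $M$ is a large constant.
It is the Wiener chaos weight of the target above degree $R$.
RoKB attains it (Theorem~\ref{thm2}), and no algorithm improves on it (Theorem~\ref{thm3}).
\item We derive guarantees for standard, multi-fidelity, robust, multi-objective, and constrained BO, with no condition on the base algorithm (Corollaries~\ref{cor1} and~\ref{cor2}).
\end{enumerate}

\subsection{Related work}

\paragraph{Regret analysis for PBO.}
Information gain bounds are known for batched upper confidence bounds \citep{BUCB}, parallel Thompson sampling \citep{PTS,Nava}, and RKB \citep{RKB}.
In the frequentist setting, \citet{TI} made the dependence on the batch size additive for Thompson sampling.
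\citet{LS} attained near-minimax regret with $O(\log\log T)$ batches, and \citet{Ma} refined their result.
These works compare with a rate, whereas we compare with an arbitrary algorithm under the given prior.

\paragraph{Power of adaptivity.}
\citet{WW} proved that adaptivity does not help on average for linear problems under Gaussian measures.
Theorems~\ref{thm2} and~\ref{thm3} give an analogue for every degree, at the cost of a constant factor in the number of evaluations.
Lower bounds on batching are known for specific problems, including active search \citep{Jiang} and matrix recovery \citep{KW}.

\paragraph{Running an algorithm on posterior samples.}
Simulation matching \citep{Azimi} builds a batch from simulated runs of a sequential policy.
Bayesian algorithm execution \citep{BAX,PSBAX} also runs a base algorithm on sample paths.
The closest precedent for our loop is in cryptography.
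\citet{MSW} attack verifiable delay functions by repeatedly running the evaluator on a resampled random oracle and asking its queries in parallel; see also \citet{GRY}.
Their number of rounds comes from the query complexity of a verifier, which has no counterpart here.

\paragraph{Analysis of query algorithms.}
\citet{OSSS} and \citet{SS} relate the Fourier spectrum of a function of bits to the probabilities with which an algorithm reads those bits.
Our Lemma~\ref{lem:resample} adapts the top-degree argument of \citet[Theorem~1.8]{SS} to noisy Gaussian measurements in arbitrary directions.
Total influence has served as a potential function in \citet{AA} and \citet{BLT}, and the Dirichlet energy plays that role below.

\section{Preliminaries}

\subsection{Problem statement}

Let $f$ be an unknown function on an input space $\X$.
A \emph{sequential algorithm} $\A$ is any possibly randomized rule that maps its own past observations to the next input and stops after at most $T$ evaluations.
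We write $\Ds$ for the data obtained by running $\A$ on $f$.
An \emph{$R$-batch algorithm} chooses $R$ multisets of inputs, each using only the results of earlier batches.
All maps are assumed measurable.

\subsection{Gaussian process regression}

\begin{assumption}\label{asm}
We have $f(x)=m(x)+\ip{\phi(x)}{Z}$, where $\phi:\X\to\ell^2$ and $Z$ is a finite or infinite sequence of independent standard normal variables.
An evaluation at $x$ returns $f(x)$ plus fresh $\mathcal N(0,\sigma_{\rm noise}^2(x))$ noise.
The functions $m$, $\phi$, and $\sigma_{\rm noise}\ge0$ are known.
\end{assumption}
This covers every GP whose kernel $k(x,x')=\ip{\phi(x)}{\phi(x')}$ has a separable reproducing kernel Hilbert space.
An input may also specify a fidelity, one of several outputs, or a derivative.

We use two standard facts.
First, given adaptively collected data with input multiset $S$, the law of $Z$ is $\mathcal N(\mu,C(S))$, where
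\begin{equation}\label{eq:post}
\mu=\Phi^\top(\Phi\Phi^\top+\Sigma)^{\dagger}y,\qquad C(S)=I-\Phi^\top(\Phi\Phi^\top+\Sigma)^{\dagger}\Phi .
\end{equation}
Here $\Phi$ has rows $\phi(x)$ for $x\in S$, $\Sigma$ is the noise covariance, $y$ contains the observations minus their prior means, and $\dagger$ is the pseudoinverse.
The operator $C(S)$ depends only on $S$, satisfies $0\preceq C(S)\preceq I$, and decreases when inputs are added.
Second, writing $Z=\mu+C(S)^{1/2}Z'$ with $Z'$ standard shows that the posterior again satisfies Assumption~\ref{asm}.
We call this \emph{whitening}.

\subsection{Bayes risk and Wiener chaos}

A \emph{target} is a square-integrable $F=F(Z)$ with values in a separable Hilbert space.
We write $|\cdot|$ for Hilbert and Hilbert--Schmidt norms, and $\|F\|^2=\E|F|^2$.
The Bayes risk of data $\D$ is
\[
\BR(F;\D)=\bigl\|F-\E[F\mid\D]\bigr\|^2 .
\]

Every target has an orthogonal expansion $F=\sum_{j\ge0}F_j$, where $F_j$ lies in the closed span of the Hermite polynomials of total degree $j$ \citep[Chapter~1]{Nualart}.
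We call $w_j=\|F_j\|^2$ the \emph{chaos weights}, and put $F_{\le K}=\sum_{j\le K}F_j$ and $F_{>K}=F-F_{\le K}$.
The target has degree at most $K$ if $F_{>K}=0$.
Let $Z_\delta=e^{-\delta}Z+\sqrt{1-e^{-2\delta}}\,\tilde Z$, where $\tilde Z$ is an independent copy of $Z$.
The Dirichlet energy and the noise sensitivity of $F$ are
\begin{equation}\label{eq:energy}
\En(F)=\|\nabla F\|^2=\sum_j jw_j,\qquad \NS_\delta(F)=\|F(Z)-F(Z_\delta)\|^2=2\sum_j(1-e^{-j\delta})w_j .
\end{equation}

\section{Rollout kriging believer}

RoKB is given in Algorithm~\ref{alg}.
A \emph{rollout} is a complete run of $\A$ on a posterior sample path, and it needs no real evaluation.
The path need not be generated in full.
Each fantasy can be drawn from the predictive distribution given the real data and the earlier fantasies of the same rollout.

\begin{algorithm}[h]
\caption{Rollout Kriging Believer}\label{alg}
\begin{algorithmic}[1]
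\STATE {\bfseries Input:} GP model, sequential algorithm $\A$, integers $R,M\ge1$
\STATE $\D_0\gets\emptyset$
\FOR{$r=1,\dots,R$}
\STATE Draw $M_r$ uniformly from $\{M,\dots,2M-1\}$
\FOR{$i=1,\dots,M_r$, independently}
\STATE Draw $g\sim p(f\mid\D_{r-1})$ and run $\A$ from the empty history on $g$, with simulated noise
\STATE Let $S_i$ be the multiset of inputs that $\A$ selected
\ENDFOR
\STATE Evaluate $f$ on the multiset sum $S_1+\dots+S_{M_r}$ and add the results to $\D_{r-1}$ to obtain $\D_r$
\ENDFOR
\end{algorithmic}
\end{algorithm}

RoKB differs from RKB in two ways.
It keeps its fantasies until the rollout ends, and it restarts $\A$ in every rollout.
Thus $\A$ sees only histories that it generated itself, which is why it can be arbitrary.
The distributional identity behind RKB takes the following form.
\begin{quote}
(P) Given $\D_{r-1}$, the designs $S_1,S_2,\dots$ of batch $r$ are independent copies of the design $S^{\rm seq}$ of a real run of $\A$ on $f$. They are independent of $Z$ and of that run.
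\end{quote}

With $Q$ workers, RoKB takes at most $R\lceil 2MT/Q\rceil$ units of time.
Its speedup over $T$ sequential evaluations is therefore at least $Q/(3MR)$ for all $Q\le MT$.
If the cost of an evaluation depends on the input, as in multi-fidelity BO, (P) shows that the expected cost of RoKB is at most $2MR$ times that of $\A$.

\section{Risk analysis}

Assumption~\ref{asm} is in force throughout.
We study the excess Bayes risk of RoKB,
\[
\EBR_R(F)=\BR(F;\D_R)-\BR(F;\Ds).
\]
Since $\A$ is arbitrary, it may be the Bayes-optimal sequential algorithm for $F$.

\subsection{Upper bounds}

\begin{theorem}[Bound by energy and noise sensitivity]\label{thm1}
Define
\[
\delta=\delta(R,M)=\frac1{R+1}+\sqrt{\frac{8}{M(R+1)}} .
\]
For every sequential algorithm and every target,
\[
\EBR_R(F)\le\min\bigl\{\delta\,\En(F),\ \NS_\delta(F)\bigr\}.
\]
\end{theorem}

\begin{theorem}[Bound by the chaos tail]\label{thm2}
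For every sequential algorithm and every target,
\[
\EBR_R(F)\le\left(\|F_{>R}\|+\frac{4^RR!}{\sqrt M}\,\|F-\E F\|\right)^2 .
\]
\end{theorem}
The proofs are in Appendices~\ref{app:1} and~\ref{app:2}.

By Theorem~\ref{thm1}, an excess risk of $\epsilon\,\En(F)$ with $\epsilon\le1$ is reached with $R=M=\lceil4/\epsilon\rceil$.
It is also reached with one rollout per batch and $R=\lceil16/\epsilon^2\rceil$.
By Theorem~\ref{thm2}, $R$ batches suffice for targets of degree $R$, with an $M$ that depends only on $R$ and the relative accuracy.
In both cases, $T$ can be arbitrarily large.

Because every posterior is again a GP, Theorem~\ref{thm1} can be iterated.
For example, let $F$ have degree $K$, so that its energy under any posterior is at most $K$ times its variance.
If $\delta(R_0,M)\le1/(2K)$, then $\BR(F;\D_{r+R_0})\le\BR(F;\Ds)+\BR(F;\D_r)/2$.
Hence $\BR(F;\D_{iR_0})\le2\BR(F;\Ds)+2^{-i}\|F-\E F\|^2$.

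The proofs track what one real run of $\A$ would add after $r$ batches:
\begin{equation}\label{eq:adv}
a_r(F)=\bigl\|\E[F\mid\D_r,\Ds]-\E[F\mid\D_r]\bigr\| .
\end{equation}
The difficulty is that the real run adapts to $f$, while the rollouts adapt to other functions and may share few inputs with it.
Nevertheless, for a target $U$ of degree at most $K$, we show that
\[
a_r(U)^2\le(1+2K/M)\bigl(\En_r(U)-\En_{r+1}(U)\bigr),
\]
where $\En_r$ is the expected posterior energy.
Whenever the real run would be useful, the next batch therefore removes energy, and Theorem~\ref{thm1} follows by telescoping.
For Theorem~\ref{thm2}, we make the real run exchangeable with one extra rollout.
This reduces the claim for $U$ to the claim for $\nabla U$ one batch earlier, so each batch accounts for one degree.

\subsection{Lower bound}

\begin{theorem}[Lower bound for all batch algorithms]\label{thm3}
Fix integers $R,M,K\ge1$, numbers $w_1,\dots,w_K\ge0$, and $\epsilon>0$.
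There exist a zero-mean GP with the linear kernel on a compact subset of a Euclidean unit ball, a constant noise variance $\sigma^2>0$, a real-valued target $F$ of degree at most $K$ with chaos weights $w_1,\dots,w_K$, and a sequential algorithm with $T$ evaluations such that $\BR(F;\Ds)\le\epsilon$, while the data $\D$ of every $R$-batch algorithm with at most $2MT$ evaluations per batch satisfy
\[
\BR(F;\D)\ge\sum_{j>R}w_j-\epsilon .
\]
\end{theorem}
The proof is in Appendix~\ref{app:3}.

Theorem~\ref{thm2} is uniform over models and budgets.
Together with Theorem~\ref{thm3}, it shows that the worst-case price of $R$ batches, among targets with given chaos weights, converges to exactly $\sum_{j>R}w_j$ as $M\to\infty$.
The competing algorithm may be designed for the target, although RoKB does not know it.
Placing all the weight on degree $R+1$ shows that the coefficient $1/(R+1)$ in Theorem~\ref{thm1} cannot be lowered, for any $M$ or any algorithm.
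In particular, the energy bound is optimal within a factor of $4$ once $M\ge R+1$.

\subsection{Consequences for BO}

Let $\X_0\subset\X$ be a set of candidates on which $k(x,x)\le1$.
Evaluations may be made anywhere in $\X$, so the multi-fidelity setting is included.

\begin{corollary}[Targets in BO]\label{cor1}
Let $\delta=\delta(R,M)$. The following hold for every sequential algorithm.
\begin{enumerate}
\item[(a)] Let $\nu$ be a probability measure and $F=(F^\lambda)_\lambda$ an $L^2(\nu)$-valued target.
If each $F^\lambda$ is a $1$-Lipschitz function of $f$ in the supremum norm on $\X_0$, then $\EBR_R(F)\le\delta$.
\item[(b)] Let $\X_0$ be a compact metric space on which $\phi$ and the paths of $f$ are continuous, and let the maximizer $x^*$ be almost surely unique.
With $\omega=\E\max_{\X_0}(f-m)$, we have $\EBR_R(\phi(x^*))\le4\omega\sqrt\delta$.
\item[(c)] Let $f$ consist of $J$ independent outputs $f_1,\dots,f_J$, and fix $N$ points and $y\in\mathbb R^J$.
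Let $F$ be the indicator that one of these points satisfies $f_i(x)\ge y_i$ for all $i$.
Then $\EBR_R(F)\le J\sqrt{\pi\delta}\,(\sqrt{2\log N}+2)$.
\end{enumerate}
\end{corollary}

Part (a) covers the optimal value $\max_xf(x)$ and the robust value $\max_x\min_uf(x,u)$.
It also covers a Pareto front, represented by its scalarizations $\max_x\min_i\lambda_if_i(x)$ with $\lambda$ in the simplex.
For these targets, the number of batches depends on the accuracy alone.
Part (b) concerns the location of the optimum in the kernel metric.
Part (c) concerns whether a value is attainable under hard constraints.

For finite $\X_0$, the Bayesian simple regret is $\BSR(\D)=\E[\max_{\X_0}f-f(\hat x)]$, where $\hat x\in\X_0$ maximizes the posterior mean given $\D$.

\begin{corollary}[BSR bound for any base algorithm]\label{cor2}
Let $|\X_0|=N\ge2$, $0<\epsilon\le1/2$, and $L=\log(N/\epsilon)$.
There is an absolute constant $c$ such that, if $M\ge cL^2$ and $R\ge cL^3$, then
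\[
\BSR(\D_R)\le cL\cdot\BSR(\Ds)+\epsilon .
\]
\end{corollary}
The corollaries are proved in Appendices~\ref{app:c1} and~\ref{app:c2}.
Unlike Theorem~3 of \citet{RKB}, Corollary~\ref{cor2} compares with the actual regret of $\A$ and needs no condition on $\A$.
In exchange, it uses polylogarithmically more evaluations.

\section{Conclusion}

Posterior fantasies parallelize every sequential design for a GP.
With sufficiently many rollouts per batch, the worst-case loss from using $R$ batches is the chaos weight of the target above degree $R$, and this is the best possible.

Several questions remain.
We have not shown that the dependence on $M$ is optimal, and the factor $4^RR!$ in Theorem~\ref{thm2} may be far from necessary.
Our guarantees concern the final estimate or recommendation and do not cover cumulative regret.
They also use restarts, so they do not apply directly to the original RKB.

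\clearpage
\appendix

\section{Resampling what the sequential algorithm has learned}

Run $\A$ and RoKB on the same $f$, with independent noise and internal randomness.
For the analysis, let RoKB continue beyond batch $R$.
The quantity $a_r$ in Eq.~\eqref{eq:adv} is the norm of an orthogonal projection of $F$.
It is therefore a seminorm with $a_r(F)\le\|F\|$, and it vanishes on constants.
More data cannot increase the Bayes risk, so
\begin{equation}\label{eq:ebr}
\EBR_R(F)\le\BR(F;\D_r)-\BR(F;\D_r,\Ds)=a_r(F)^2\qquad(0\le r\le R).
\end{equation}

Let $\mathcal N(\mu_r,C_r)$ and $\mathcal N(\mu_r^+,C_r^+)$ be the laws of $Z$ given $\D_r$ and given $(\D_r,\Ds)$, respectively.
With an independent standard Gaussian $W$, define
\[
P_r=C_r-C_r^+,\qquad Y_r=Z-\mu_r^++\mu_r+P_r^{1/2}W,\qquad c_r(U)=\|U(Z)-U(Y_r)\| .
\]
The operator $P_r$ has rank at most $T$ and satisfies $0\preceq P_r\preceq I$.
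Given $(\D_r,\Ds)$, the law of $Y_r$ is $\mathcal N(\mu_r,C_r)$.
Hence \emph{$Y_r$ is independent of $\Ds$ given $\D_r$}, and it is unconditionally standard Gaussian.
Below, an operator applied to $\nabla U$ acts on the index of differentiation.

\begin{lemma}\label{lem:resample}
If $U$ has degree at most $K$, then for all $r\ge0$,
\[
a_r(U)^2\le c_r(U)^2\le2K\,\|P_r^{1/2}\nabla U(Y_r)\|^2 .
\]
\end{lemma}
\begin{proof}
We have $\E[U(Y_r)\mid\D_r,\Ds]=\E[U(Z)\mid\D_r]$, so Jensen's inequality gives the first bound.

Both sides of the second bound are $L^2$-continuous on targets of degree at most $K$, and additive over the coordinates of $U$.
We may thus assume that $U$ is a real polynomial in finitely many variables.
By conditioning on $\D_r$ and whitening, it suffices to treat $r=0$, and we drop this index.

First let $U$ belong to the chaos of degree $j\ge1$.
Then $u=\nabla^jU$ is a constant symmetric tensor.
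For every polynomial $V$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[V(Y)U(Y)]=\frac1{j!}\ip{\E\nabla^jV(Y)}{u}.
\end{equation}
In particular, $\|U\|^2=|u|^2/j!$.
Given $\Ds$, the pair $(Z,Y)$ is Gaussian, $Y$ is standard, and the cross-covariance is $C^+=I-P$.
Thus $Z=(I-P)Y+\Xi$, where $\Xi$ is conditionally independent of $Y$.
The $j$-th derivative of $V(y)=U((I-P)y+\Xi)$ is $(I-P)^{\otimes j}u$, whatever the value of $\Xi$.
Eq.~\eqref{eq:ibp} therefore yields
\[
\E[U(Z)U(Y)\mid\Ds]=\frac1{j!}\ip{(I-P)^{\otimes j}u}{u}.
\]
Put $\bar P=\E P$.
Both $Z$ and $Y$ are unconditionally standard, so
\[
c(U)^2=\frac2{j!}\E\ip{u}{(I-(I-P)^{\otimes j})u}
\le\frac{2j}{j!}\ip{u}{(\bar P\otimes I^{\otimes(j-1)})u}
=2\|\bar P^{1/2}\nabla U\|^2 .
\]
The inequality uses $1-\prod_i(1-p_i)\le\sum_ip_i$ in an eigenbasis of $P$, and the symmetry of $u$.

For general $U=\sum_{j\le K}U_j$, the Cauchy--Schwarz inequality gives $c(U)^2\le K\sum_{j=1}^Kc(U_j)^2$.
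The variables $\bar P^{1/2}\nabla U_j$ lie in different chaoses and are orthogonal, so
\begin{equation}\label{eq:ss}
c(U)^2\le2K\|\bar P^{1/2}\nabla U\|^2 .
\end{equation}
Since $Y$ is independent of $P$, the right-hand side equals $2K\|P^{1/2}\nabla U(Y)\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{app:1}

Let $\bar P=\E P_0$ as above, and put $\varphi(p)=Mp/(1+Mp)$.

\begin{lemma}\label{lem:average}
We have $I-\E C_1\succeq\varphi(\bar P)$.
\end{lemma}
\begin{proof}
For $i\le M$, let $\mu^{(i)}$ be the posterior mean of $Z$ computed from the real evaluations at $S_i$ alone.
By (P), the design $S_i$ is independent of $Z$ and $\E[I-C(S_i)]=\bar P$.
Eq.~\eqref{eq:post} then gives, for $u\in\ell^2$,
\[
\E[\ip{u}{\mu^{(i)}}\mid Z]=\ip{\bar Pu}{Z},\qquad\E\ip{u}{\mu^{(i)}}^2=\ip{u}{\bar Pu}.
\]
The $\mu^{(i)}$ are independent given $Z$.
Estimate $\ip{v}{Z}$ by $M^{-1}\sum_{i\le M}\ip{u}{\mu^{(i)}}$.
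This estimator cannot beat the posterior mean given $\D_1$, so its bias--variance decomposition gives
\[
\E\ip{v}{C_1v}\le|v-\bar Pu|^2+\frac1M\ip{u}{\bar Pu}.
\]
For $u=M(I+M\bar P)^{-1}v$, the right-hand side is $\ip{v}{(I+M\bar P)^{-1}v}=\ip{v}{(I-\varphi(\bar P))v}$.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $U$ have degree at most $K$, and define $\En_r(U)=\|C_r^{1/2}\nabla U(Z)\|^2$.
For all $r\ge0$,
\[
a_r(U)^2\le(1+2K/M)\bigl(\En_r(U)-\En_{r+1}(U)\bigr).
\]
\end{lemma}
\begin{proof}
By conditioning and whitening, it again suffices to treat $r=0$.
The operator $\bar P$ has finite trace, so it has an orthonormal eigenbasis with eigenvalues $p_i\ge0$.
Expand $U=\sum_\alpha U_\alpha H_\alpha$ in the orthonormal Hermite polynomials of this basis, and put $\lambda_\alpha=\sum_i\alpha_ip_i$.
The operator $C_1$ is independent of $Z$.
By Lemma~\ref{lem:average} and the subadditivity of $\varphi$,
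\[
\En_0(U)-\En_1(U)\ge\E\ip{\nabla U}{\varphi(\bar P)\nabla U}
=\sum_\alpha|U_\alpha|^2\sum_i\alpha_i\varphi(p_i)\ge\sum_\alpha|U_\alpha|^2\varphi(\lambda_\alpha).
\]
Split $U=U'+U''$, where $U''=\sum_\alpha(1+M\lambda_\alpha)^{-1}U_\alpha H_\alpha$.
Then
\[
\|U'\|^2+M\|\bar P^{1/2}\nabla U''\|^2
=\sum_\alpha|U_\alpha|^2\frac{(M\lambda_\alpha)^2+M\lambda_\alpha}{(1+M\lambda_\alpha)^2}
=\sum_\alpha|U_\alpha|^2\varphi(\lambda_\alpha).
\]
Eq.~\eqref{eq:ss} gives $a_0(U)\le\|U'\|+\sqrt{2K}\,\|\bar P^{1/2}\nabla U''\|$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
Define the seminorm $\bar a$ by $\bar a(F)^2=(R+1)^{-1}\sum_{r=0}^Ra_r(F)^2$.
By Eq.~\eqref{eq:ebr}, $\EBR_R(F)\le\bar a(F)^2$.
Summing Lemma~\ref{lem:progress} over $r$, and using $\bar a(\cdot)\le\|\cdot\|$ for the tail, we obtain
\[
\bar a(F_{\le K})^2\le\frac{1+2K/M}{R+1}\En(F_{\le K}),\qquad
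\bar a(F_{>K})^2\le\frac{\En(F_{>K})}{K+1}.
\]
Choose $K=\lfloor\sqrt{M(R+1)/2}\rfloor$.
The triangle and Cauchy--Schwarz inequalities give
\[
\bar a(F)^2\le\left(\frac{1+2K/M}{R+1}+\frac1{K+1}\right)\En(F)\le\delta\,\En(F),
\]
which is the first bound.
For the second, let $F''=\sum_j(1+j\delta)^{-1}F_j$ and $F'=F-F''$.
Then
\[
\bar a(F)^2\le2\|F'\|^2+2\delta\,\En(F'')=2\sum_j\frac{j\delta}{1+j\delta}w_j\le2\sum_j(1-e^{-j\delta})w_j=\NS_\delta(F).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{app:2}

The next lemma is the only place where the randomness of $M_r$ is needed.

\begin{lemma}\label{lem:exchange}
If $U$ has finite degree and $r\ge1$, then $\|P_r^{1/2}\nabla U(Y_{r-1})\|^2\le\En(U)/M$.
\end{lemma}
\begin{proof}
Condition on $\D_{r-1}$, and let $S$ be its input multiset.
In terms of the designs of batch $r$,
\[
P_r=C(S+S_1+\dots+S_{M_r})-C(S+S_1+\dots+S_{M_r}+S^{\rm seq}).
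\]
The variables $(M_r,S_1,S_2,\dots)$ are independent of $(Y_{r-1},S^{\rm seq})$, and $Y_{r-1}$ is independent of $S^{\rm seq}$.
Hence $P_r$ is independent of $Y_{r-1}$.
By (P), $S^{\rm seq}$ is distributed as one more rollout.
With $\bar C_i=\E[C(S+S_1+\dots+S_i)\mid\D_{r-1}]$, it follows that
\[
\E[P_r\mid\D_{r-1},Y_{r-1}]=\frac1M\sum_{i=M}^{2M-1}(\bar C_i-\bar C_{i+1})\preceq\frac IM .
\]
The claim follows because $Y_{r-1}$ is unconditionally standard.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
Let $\epsilon_K$ be the supremum of $c_r(U)/\|U\|$ over all $r\ge K$ and all nonzero targets $U$ of degree at most $K$, with values in any separable Hilbert space.
Clearly $\epsilon_0=0$.

Let $r\ge K\ge1$.
The gradient $\nabla U$ is a target of degree at most $K-1$, and $\|\nabla U\|\le\sqrt K\|U\|$.
Comparing both $\nabla U(Y_r)$ and $\nabla U(Y_{r-1})$ with $\nabla U(Z)$, we obtain
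\begin{align*}
c_r(U)&\le\sqrt{2K}\,\|P_r^{1/2}\nabla U(Y_r)\|\\
&\le\sqrt{2K}\left(\|P_r^{1/2}\nabla U(Y_{r-1})\|+c_r(\nabla U)+c_{r-1}(\nabla U)\right)\\
&\le\sqrt2\,K\left(M^{-1/2}+2\epsilon_{K-1}\right)\|U\| .
\end{align*}
The first line is Lemma~\ref{lem:resample}, the second uses $P_r\preceq I$, and the third uses Lemma~\ref{lem:exchange} and $r-1\ge K-1$.
Thus $e_K=M^{-1/2}+2\epsilon_K$ satisfies $e_K\le(1+2\sqrt2K)e_{K-1}\le4Ke_{K-1}$, and so $\epsilon_K\le4^KK!/\sqrt M$.
Finally,
\[
a_R(F)\le\|F_{>R}\|+c_R(F_{\le R}-\E F)\le\|F_{>R}\|+\epsilon_R\|F-\E F\| ,
\]
and Eq.~\eqref{eq:ebr} gives the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{app:3}

\paragraph{Construction.}
Let $Z$ consist of standard Gaussian blocks $A_1,\dots,A_{K-1}\in\mathbb R^{n\times n}$ and $b_1,\dots,b_K\in\mathbb R^n$, and let $f(x)=\ip xZ$.
An input $x$ is supported on a single block.
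It satisfies $|x|\le1$ on a matrix block and $|x|\le n^{-1/2}$ on a vector block.
Let $v_0$ be a fixed unit vector, and define
\[
v_j=n^{-1/2}A_jv_{j-1},\qquad G_j=\ip{b_j}{v_{j-1}},\qquad F=\sum_{j=1}^K\sqrt{w_j}\,G_j .
\]
The variable $|v_j|^2$ is a product of $j$ independent $\chi^2_n/n$ variables.
Hence $\E|v_j|^2=1$ and $\E|v_j|^6\le15^K$.
Since $G_j$ is multilinear in $j$ independent blocks, it lies in the chaos of degree $j$, and $\|G_j\|=1$.
So $F$ has the required weights.

\paragraph{The sequential algorithm.}
Start with $\hat v_0=v_0$.
At stage $j$, put $u=\hat v_{j-1}/|\hat v_{j-1}|$.
Evaluate $n^{-1/2}u$ on the block $b_j$ a total of $n$ times.
If $j<K$, also evaluate the $n$ coordinates of $A_ju$.
After averaging and rescaling, this yields
\[
\hat G_j=\ip{b_j}{\hat v_{j-1}}+\sigma|\hat v_{j-1}|\zeta_j',\qquad
\hat v_j=n^{-1/2}\bigl(A_j\hat v_{j-1}+\sigma|\hat v_{j-1}|\zeta_j\bigr),
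\]
where $\zeta_j'\in\mathbb R$ and $\zeta_j\in\mathbb R^n$ are fresh standard Gaussians.
By induction, $\|\hat v_j\|^2=(1+\sigma^2)^j$ and $\|\hat v_j-v_j\|^2=\|\hat G_j-G_j\|^2=(1+\sigma^2)^j-1$.
We can therefore fix $\sigma>0$, independently of $n$, so that $\BR(F;\Ds)\le\epsilon$.
The budget is $T=(2K-1)n$.

\paragraph{Posterior means of a batch algorithm.}
Consider any admissible $R$-batch algorithm, and in this appendix write $\D_r$ for its data.
Our estimates are uniform over algorithms, so we may fix its random seed.
It makes at most $4RMKn$ evaluations.
Each concerns one block, so the blocks are independent given $\D_r$.
Write $\bar A_{j,r}$ and $\bar b_{j,r}$ for their posterior means, and put $\kappa=4RMK/\sigma^2$.
We claim that
\begin{equation}\label{eq:fourth}
\E|\bar A_{j,r}|^4\le3(\kappa n)^2,\qquad\E|\bar b_{j,r}|^4\le3\kappa^2 .
\end{equation}
Reveal the evaluations one at a time.
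An evaluation at $x$ changes the posterior mean $\mu$ of its block by $\zeta h$, where $\zeta$ is conditionally standard normal, $h$ is predictable, and $|h|^2\le|x|^2/\sigma^2$.
The sum of the $|h|^2$ is at most $\tau=\kappa n$ for a matrix block and $\tau=\kappa$ for a vector block.
Conditionally, $\E|\mu+\zeta h|^4\le|\mu|^4+6|\mu|^2|h|^2+3|h|^4$.
Let $s$ be $\tau$ minus the sum of the $|h|^2$ so far.
Then $|\mu|^4+6|\mu|^2s+3s^2$ is a supermartingale that starts at $3\tau^2$, which proves Eq.~\eqref{eq:fourth}.

\paragraph{One factor per batch.}
Let $\lambda_{j,r}$ be the largest eigenvalue of $\E[v_jv_j^\top\mid\D_r]$.
We show by induction on $r$ that
\begin{equation}\label{eq:iso}
\|\lambda_{j,r}\|\to0\quad\text{as }n\to\infty\qquad(r<j\le K-1).
\end{equation}
Since $\E\lambda_{j,r}^3\le15^K$, we have $\E\lambda_{j,r}^2\le(15^K\E\lambda_{j,r})^{1/2}$.
So it is enough to show $\E\lambda_{j,r}\to0$.
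For $r=0$, $\lambda_{j,0}=1/n$.

Let $r\ge1$.
Given $\D_r$, the matrix $A_j-\bar A_{j,r}$ is centered, has covariance at most $I$, and is independent of $v_{j-1}$.
Hence
\[
\lambda_{j,r}\le\frac1n\E\bigl[|\bar A_{j,r}v_{j-1}|^2+|v_{j-1}|^2\bigm|\D_r\bigr].
\]
Given $\D_{r-1}$, the inputs of batch $r$ are fixed.
Then $\bar A_{j,r}$ depends only on $A_j$ and noise, and is conditionally independent of $v_{j-1}$.
Together with Eq.~\eqref{eq:fourth}, this gives
\[
\E\lambda_{j,r}\le\frac1n\E\bigl[|\bar A_{j,r}|^2\lambda_{j-1,r-1}\bigr]+\frac1n\le\sqrt3\,\kappa\|\lambda_{j-1,r-1}\|+\frac1n ,
\]
which proves Eq.~\eqref{eq:iso}.

Now let $R<j\le K$.
We have $\E[G_j\mid\D_R]=\E[\ip{\bar b_{j,R}}{v_{j-1}}\mid\D_R]$.
The same conditional independence, given $\D_{R-1}$, yields
\[
\|\E[G_j\mid\D_R]\|^2\le\E\bigl[|\bar b_{j,R}|^2\lambda_{j-1,R-1}\bigr]\le\sqrt3\,\kappa\|\lambda_{j-1,R-1}\|\to0 .
\]
Therefore $\|\E[F\mid\D_R]\|\le\|F_{\le R}\|+o(1)$, and
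\[
\BR(F;\D_R)=\|F\|^2-\|\E[F\mid\D_R]\|^2\ge\sum_{j>R}w_j-o(1).
\]
Taking $n$ large proves the theorem.\qed

\section{Proof of Corollary~\ref{cor1}}\label{app:c1}

In each case, we bound $\En(F)$ or $\NS_\delta(F)$ and apply Theorem~\ref{thm1}.

\paragraph{Part (a).}
Shifting $Z$ by $h\in\ell^2$ changes $f$ by at most $|h|$ on $\X_0$.
Thus $\E[F^\lambda\mid Z_1,\dots,Z_n]$ is $1$-Lipschitz on $\mathbb R^n$ and has energy at most $1$.
Letting $n\to\infty$ in the Hermite expansion and integrating over $\lambda$ gives $\En(F)\le1$.

\paragraph{Part (b).}
First let $\X_0$ be finite, so that we can work in finite dimension.
The function $h(z)=\max_x\{m(x)+\ip{\phi(x)}z\}$ is convex.
Almost everywhere, $F=\phi(x^*)=\nabla h$ and $|F|\le1$.
Let $F^s(z)=\E[F(Z_s)\mid Z=z]$ and $B_s=\nabla F^s$.
Since $F^s$ is the gradient of a convex function, $B_s\succeq0$.
Gaussian integration by parts gives
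\[
B_s\preceq(e^{2s}-1)^{-1/2}I\preceq(2s)^{-1/2}I,\qquad\E\,{\rm tr}\,B_s=e^{-s}\E\ip ZF\le\omega .
\]
Hence $\sum_jjw_je^{-jt}=\E|B_{t/2}|^2\le\omega/\sqrt t$.
Integrating over $t\in[0,\delta]$ and using Eq.~\eqref{eq:energy} gives $\NS_\delta(F)\le4\omega\sqrt\delta$.
For compact $\X_0$, take increasing finite subsets with dense union.
Their maximizers converge almost surely to $x^*$, and bounded convergence applies.

\paragraph{Part (c).}
We use the following combination of results of Ledoux and Nazarov, both stated in \citet{KOS}.
If $B$ is an intersection of at most $N$ half-spaces, then
\[
\Pr\bigl(1_B(Z)\ne1_B(Z_\delta)\bigr)\le\sqrt{\pi\delta}\,(\sqrt{2\log N}+2).
\]
Replace the outputs by their perturbed versions one at a time.
When the other outputs are fixed, the event $\{F=0\}$ states that $f_i(x)<y_i$ on a fixed set of at most $N$ points.
This is such an intersection, so a union bound over $i$ proves the claim.\qed

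\section{Proof of Corollary~\ref{cor2}}\label{app:c2}

Put $\beta=\sqrt{12L}$ and $\eta=e^{-4L}$.
Consider any GP on $\X_0$ with variances at most $1$, and let $\xi=f-\E f$.
Let $d(x,y)\le2$ be the standard deviation of $\xi(x)-\xi(y)$.
Let $x^*$ be the maximizer, with ties broken by a fixed order, and let $x'$ be an independent copy of $x^*$.
Define $\rho=\E d(x^*,x')$, and $\reg(X)=\E[f(x^*)-f(X)]$ for a random candidate $X$.

We have $\sum_{x,y}\E(\xi(x)-\xi(y)-\beta d(x,y))_+\le N^2e^{-\beta^2/2}\le\eta$.
Hence all random candidates $X,X'$, however they depend on $\xi$, satisfy
\begin{equation}\label{eq:union}
\E[\xi(X)-\xi(X')]\le\beta\,\E d(X,X')+\eta .
\end{equation}
In particular, the maximizer of the mean has regret at most
\begin{equation}\label{eq:rho}
\reg(x')=\E[\xi(x^*)-\xi(x')]\le\beta\rho+\eta .
\end{equation}

\begin{lemma}\label{lem:isolate}
Every random candidate $X$ satisfies $\E d(X,x^*)\le300\beta\,\reg(X)+(\rho+\eta)/30$.
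\end{lemma}
\begin{proof}
Let $s=1/(100\beta)$, let $\xi'$ be a copy of $\xi$ independent of $(f,X)$, and put $\Delta=\E\max(f+s\xi')-\E\max f$.
We have $\max(f+s\xi')\ge f(X)+s\max\{\xi'(X),\xi'(x^*)\}$.
Taking expectations gives
\begin{equation}\label{eq:isolate}
\frac{s}{\sqrt{2\pi}}\E d(X,x^*)\le\reg(X)+\Delta .
\end{equation}
Since $\Delta$ is a constant, Eq.~\eqref{eq:isolate} holds for every $X$.
We apply it to the maximizer $X_s$ of $f+s\xi'$, for which $\Gamma:=\reg(X_s)+\Delta=s\,\E\xi'(X_s)$.
The process $\xi'-s\xi$ is independent of $\xi+s\xi'$, and hence of $X_s$.
Thus $\Gamma=s^2\E[\xi(X_s)-\xi(x')]$.
By Eq.~\eqref{eq:union}, the triangle inequality, and Eq.~\eqref{eq:isolate},
\[
\Gamma\le s^2\bigl(\beta\,\E d(X_s,x^*)+\beta\rho+\eta\bigr)\le\sqrt{2\pi}\,s\beta\,\Gamma+s^2(\beta\rho+\eta).
\]
So $\Delta\le\Gamma\le1.03\,s^2(\beta\rho+\eta)$.
Substituting this into Eq.~\eqref{eq:isolate} proves the lemma.
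\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor2}]
For $c$ large enough, we can choose $R_0=O(L^2)$ such that $\delta=\delta(R_0,M)$ satisfies $300\beta^2\sqrt{2\delta}\le1/2$.
The square root of a Euclidean distance embeds isometrically in a Hilbert space \citep{Sch}.
So there is a map $\psi$ with $|\psi(x)-\psi(y)|^2=d(x,y)$.
We apply Theorem~\ref{thm1} to $F=\psi(x^*)$.

Let $f_\delta$ be the function defined by $Z_\delta$, and let $x^*_\delta$ be its maximizer.
Then $\NS_\delta(F)=\E d(x^*,x^*_\delta)$.
The process $f-f_\delta$ has the law of $t\xi$ for some $t\le\sqrt{2\delta}$, so Eq.~\eqref{eq:union} gives
\[
\reg(x^*_\delta)\le\E[(f-f_\delta)(x^*)-(f-f_\delta)(x^*_\delta)]\le\sqrt{2\delta}\,\bigl(\beta\,\NS_\delta(F)+\eta\bigr).
\]
With Lemma~\ref{lem:isolate} and the choice of $\delta$, this yields $\NS_\delta(F)\le\rho/15+2\eta$.

Let $\hat x$ be the recommendation of the sequential run.
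We have $\BR(F;\Ds)\le\E d(\hat x,x^*)$, which Lemma~\ref{lem:isolate} also bounds.
Let $\rho_r$ be the value of $\rho$ under the posterior given $\D_r$.
The posterior distance is at most $d$, and two independent posterior draws of $F$ are at mean squared distance twice the Bayes risk.
Therefore
\[
\E\rho_{R_0}\le2\BR(F;\D_{R_0})\le\rho/5+600\beta\,\reg(\hat x)+6\eta .
\]

RoKB does not depend on the target.
We may thus repeat this argument given $\D_{iR_0}$, with a new map $\psi$ for each posterior and the same $\hat x$.
The conditional regret of $\hat x$ has mean $\BSR(\Ds)$.
After $i=\lceil3L\rceil$ repetitions,
\[
\E\rho_{iR_0}\le2\cdot5^{-i}+750\beta\,\BSR(\Ds)+7.5\eta\le750\beta\,\BSR(\Ds)+10\eta .
\]
Eq.~\eqref{eq:rho} now gives $\BSR(\D_{iR_0})\le750\beta^2\,\BSR(\Ds)+11\beta\eta$.
Since $L\ge\log4$, we have $11\beta\eta\le e^{-L}\le\epsilon$.
Finally, $iR_0=O(L^3)$, and further batches cannot increase the BSR.
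\end{proof}

\end{document}
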